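# Generalization from one example: rates and limits for strongly convex inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a structured predictor generalizes from a single large example when its predictions minimize a strongly convex objective. Earlier guarantees rely on stability of the prediction in the $\ell_1$-norm, which Euclidean strong convexity does not provide. We consider $2^d$ predictors on a bounded-degree graph with $n$ weakly dependent sites. If the regularizer has a Lipschitz Hessian and the loss is smooth, we prove the rate $(d/n)^{1/2}$, on every such graph and at every interaction strength. This covers strongly convex belief propagation. Without this regularity, the minimax rate for selecting a predictor is $(d/n)^{1/4}$ up to logarithms, even for independent inputs. For condition number $\kappa\ge2$ and degree bound $\Delta\ge7$, the optimal exponent is $1/4+\Theta(1/(\sqrt\kappa\log\Delta))$.

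## 1. Introduction

Structured predictors are often trained on one large example, such as a single social network. The example has $n$ sites, and all labels are predicted together by solving an optimization problem. Each prediction depends on every input, so the training loss need not be close to its expectation, even when the sites are independent.

London et al. (2013) showed that the two are close if the predictor is *collectively stable*: changing one input moves the prediction by $O(1)$ in the $\ell_1$-norm. They derived this property from strong convexity in the $\ell_1$-norm, with a modulus independent of $n$. However, a sum of $O(n)$ bounded terms on a set of $\ell_1$-diameter of order $n$ has modulus $O(1/n)$. The usual quadratic and entropic regularizers have a constant modulus only in the Euclidean norm, and then the $\ell_1$-effect of one input can be nearly $\sqrt n$ (Remark 15). This leaves open the rate at which such predictors generalize. We answer the question in three steps, stated here for a class of $2^d$ predictors.

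**1) Regular inference: stability in the operator norm.** In Section 3 we collect in one matrix the $n$ changes of the prediction caused by replacing each input in turn. If the regularizer has a Lipschitz Hessian, the operator norm of this matrix is bounded independently of $n$. This gives the optimal rate $(d/n)^{1/2}$ for smooth losses. The interactions in the predictor need not be weak, and the graph may be an expander. In Appendix B we verify the assumption for variational marginal inference.

**2) Well-conditioned inference: decay of correlation.** Strong convexity alone gives the rate $(d/n)^{1/4}$, by a short argument in Section 2. In Section 4 we consider regularizers with condition number $\kappa$, whose Hessian may be discontinuous. We obtain every exponent below $\min\{1/2,\,1/4+\tau/2\}$, where
$$
\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau:=\frac{\log(1/\rho)}{\log\Delta},\tag{1}
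$$
and $\Delta$ bounds the size of a neighborhood. For $\kappa\ge2$, the quantity $\tau$ is of order $1/(\sqrt\kappa\log\Delta)$.

**3) Lower bounds: sorting by convex inference.** In Section 5 we show that strongly convex inference can evaluate a sorting network exactly, up to a known scale. We deduce that no rule for selecting a predictor beats $(d/n)^{1/4}$ by more than logarithmic factors. For condition number $\kappa$, the exponent cannot exceed $1/4+C_\star\tau$, with $C_\star$ universal. So the regularity assumption in the first result cannot be dropped, and the gain in the second has the right order. We do not determine the best constant in front of $\tau$.

**Remark 1 (Earlier work).** London et al. (2014) give PAC-Bayesian bounds based on collective stability. London et al. (2016) obtain the rate $n^{-1/2}$, up to logarithms, for surrogate losses built from optimal values or log-partition functions. These surrogates need not approach the loss of the prediction itself, which is our subject. Wainwright (2006) and London et al. (2015) use Euclidean strong convexity to control the effect of parameter errors on marginals. The bounds of Cortes et al. (2016) decay with the number of examples. Ciliberto et al. (2019) and Dagan et al. (2019) allow dependence within one example, but relate each label to its own part of the input. To our knowledge, the three results above are new. We credit the techniques we borrow where they are used.

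**Remark 2 (Notation).** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $H^+$ for the pseudoinverse of $H$, and $t_+:=\max\{t,0\}$. For $u=(u_v)_{v\in V}$ and $a\subseteq V$, let $u_a:=(u_v)_{v\in a}$. Logarithms are natural.

## 2. Strongly convex inference: from stability to generalization

Let $G=(V,E)$ be a graph with $n$ sites. Let $\mathcal N(v)$ consist of $v$ and its neighbors, and assume $|\mathcal N(v)|\le\Delta$, with $\Delta\ge2$. An example $z=(x,y)$ assigns an input $x_v\in\mathcal X$ and a label $y_v\in\mathcal Y$ to each site. The sets $\mathcal X$ and $\mathcal Y$ are finite. A prediction $u=(u_v)_{v\in V}$ assigns a finite-dimensional vector to each site.

**Definition 3 (Strongly convex predictor).** A predictor is a map $h(x):=u^\star(s(x))$, where
$$
u^\star(s):=\arg\min\{R(u)-\langle s,u\rangle: u\in K\},\qquad R(u):=\sum_{a\in\mathcal F}R_a(u_a),
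$$
and the following hold.

- The set $K$ is nonempty, closed and convex, and $R$ is $\alpha$-strongly convex on $K$ in the Euclidean norm.
- The functions $R_a$ are continuous. The family $\mathcal F$ consists of cliques of $G$, and each site lies in at most $\Delta$ of them.
- The score $s_v(x)$ depends only on $x_{\mathcal N(v)}$, and $\|s_v(x)-s_v(x')\|\le B$ for all $x,x'$.

Adding the strong convexity inequalities at two minimizers gives the standard bound
$$
\|u^\star(s)-u^\star(s')\|\le\|s-s'\|/\alpha.\tag{2}
$$

Let each loss $\ell_v(\cdot,y_v)$ be $[0,1]$-valued and $\gamma$-Lipschitz on a convex set containing all predictions at $v$. We observe one example $Z\sim P$. For a finite class $\mathcal H$ of predictors sharing the constants above, define
$$
L(h,z):=\frac1n\sum_{v\in V}\ell_v(h_v(x),y_v),\qquad \bar L(h):=\mathbf E L(h,Z),
$$
$$
\operatorname{Gap}:=\max_{h\in\mathcal H}|L(h,Z)-\bar L(h)|.
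$$
The excess risk of empirical risk minimization is at most $2\operatorname{Gap}$.

We express weak dependence by *approximate tensorization of entropy*. We assume that every positive function $\varphi$ satisfies
$$
\operatorname{Ent}(\varphi)\le C_P\sum_{j\in V}\mathbf E\operatorname{Ent}_j(\varphi).\tag{3}
$$
Here $\operatorname{Ent}(\varphi):=\mathbf E[\varphi\log\varphi]-\mathbf E\varphi\log\mathbf E\varphi$, and $\operatorname{Ent}_j$ is the same functional conditionally on $(Z_v)_{v\ne j}$. Product measures satisfy (3) with $C_P=1$. It also holds, with $C_P$ independent of $n$, for broad classes of Markov random fields (Caputo et al., 2015; Chen et al., 2021).

The next lemma collects two standard consequences of (3). Its proof is in Appendix A.

**Lemma 4 (Concentration).** *Let $F$ be a real function of $z$, let $\delta\in(0,1)$, and let $t:=\sqrt{2C_P\log(2/\delta)/n}$.*

*(i) Suppose $\sum_j(F(z^j)-F(z))^2\le\sigma^2/n$ whenever each $z^j$ agrees with $z$ outside site $j$. Then $|F(Z)-\mathbf EF|\le\sigma t$ with probability at least $1-\delta$.*

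*(ii) Suppose $|F(z)-F(z')|\le\omega(k/n)$ whenever $z,z'$ differ at $k$ sites, with $\omega$ concave and nondecreasing. Then $|F(Z)-\mathbf EF|\le\omega(t)$ with probability at least $1-\delta$.*

From now on, set
$$
\varepsilon:=\sqrt{\frac{2C_P\log(2|\mathcal H|/\delta)}{n}}.
$$

**Proposition 5 (Strong convexity alone).** *With probability at least $1-\delta$,*
$$
\operatorname{Gap}\le\varepsilon+\frac{\gamma B}{\alpha}\sqrt{\Delta\varepsilon}.
$$

**Proof.** If $z,z'$ differ at $k$ sites, then
$$
|L(h,z)-L(h,z')|\le\frac kn+\frac\gamma n\sum_{v\in V}\|h_v(x)-h_v(x')\|.\tag{4}
$$
The scores differ at no more than $\Delta k$ sites. By Cauchy–Schwarz and (2), the sum is at most $B\sqrt{n\Delta k}/\alpha$. Apply Lemma 4(ii) and a union bound. ∎

Our upper bounds extend to parametric classes. Suppose that $R$ and $K$ are fixed and that each $s_v$ is $1$-Lipschitz in a parameter ranging over the unit ball of $\mathbb R^d$. By (2), $L$ is $(\gamma/\alpha)$-Lipschitz in the parameter. A $1/n$-net then replaces $\log|\mathcal H|$ by $d\log(3n)$, at an additive cost of $2\gamma/(\alpha n)$.

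## 3. Regular inference: stability in the operator norm

The bound (2) controls the derivative of $u^\star$ in the operator norm. Replacing an input, however, is a finite perturbation, and each replacement leads the optimizer through different Hessians. We need to compare these Hessians with a common one.

**Definition 6 (Regular predictor).** Let $\mathcal S$ be the convex hull of the scores $s(x)$, and let $\mathcal U:=u^\star(\mathcal S)$. The predictor is *$M$-regular* if $\mathcal U$ lies in the relative interior of $K$, each $R_a$ is twice continuously differentiable near $u_a$ for every $u\in\mathcal U$, and
$$
\|\nabla^2R_a(u_a)-\nabla^2R_a(u'_a)\|\le M\|u_a-u'_a\|\qquad\text{for all }u,u'\in\mathcal U.
$$

Let $q$ bound the dimension of $u_a$ for all $a\in\mathcal F$. Note that $K$ may contain arbitrary linear equality constraints, local or not.

**Theorem 7 (Stability in the operator norm).** *Let $h$ be $M$-regular. Fix $x$, and for each $j\in V$ let $x^j$ agree with $x$ outside site $j$. The matrix with columns $h(x^j)-h(x)$, $j\in V$, has operator norm at most*
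$$
\Lambda:=\frac{B\Delta}{\alpha}e^{\zeta},\qquad \zeta:=\frac{MB\sqrt{q\Delta^3}}{\alpha^2}.
$$

We integrate the sensitivity of the optimizer along a path, as in Rebeschini and Tatikonda (2016). We follow $n$ paths at once and couple them through the standard bound on a Hadamard product by row and column norms (Horn and Johnson, 1991).

**Proof.** Let $\Pi$ be the orthogonal projection on the subspace parallel to the affine hull of $K$. For $s\in\mathcal S$, the point $u=u^\star(s)$ satisfies
$$
\Pi\nabla R(u)=\Pi s,\tag{5}
$$
and strong convexity gives $\Pi\nabla^2R(u)\Pi\succeq\alpha\Pi$. By the implicit function theorem, $u^\star$ is continuously differentiable near $\mathcal S$. Its derivative is $\Sigma(u):=(\Pi\nabla^2R(u)\Pi)^+$, which has norm at most $1/\alpha$.

Let $b^j:=s(x^j)-s(x)$. This vector is supported on $\mathcal N(j)$, so $\|b^j\|\le B\sqrt\Delta$. For a unit vector $\nu\in\mathbb R^V$,
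$$
\Big\|\sum_j\nu_jb^j\Big\|^2\le B^2\sum_v\Big(\sum_{j\in\mathcal N(v)}|\nu_j|\Big)^2\le B^2\Delta^2.\tag{6}
$$
For $t\in[0,1]$, let $U(t)$ be the matrix with columns
$$
U^j(t):=u^\star(s(x)+tb^j)-h(x).
$$
Then $U(0)=0$ and $\|\dot U^j\|\le B\sqrt\Delta/\alpha$. Differentiate (5) along the $j$-th path, and add and subtract the Hessian at $h(x)$. This gives
$$
\dot U^j=\Sigma(h(x))(b^j-Q^j),\qquad Q^j:=\big(\nabla^2R(h(x)+U^j)-\nabla^2R(h(x))\big)\dot U^j.\tag{7}
$$
The matrix $\Sigma(h(x))$ is now the same for all $j$.

Let $Q$ have columns $Q^j$. For unit vectors $\lambda$ and $\nu$, regularity and Cauchy–Schwarz give
$$
\begin{aligned}
|\lambda^TQ\nu|&\le M\sum_{a,j}\|\lambda_a\|\,\|U^j_a\|\,\|\dot U^j_a\|\,|\nu_j|\\
&\le M\Big(\sum_a\|\lambda_a\|^2\sum_j\|U^j_a\|^2\Big)^{1/2}\Big(\sum_j\nu_j^2\sum_a\|\dot U^j_a\|^2\Big)^{1/2}.
\end{aligned}
$$
Each row of $U$ has norm at most $\|U\|$, so $\sum_j\|U_a^j\|^2\le q\|U\|^2$. Each site lies in at most $\Delta$ cliques of $\mathcal F$, so $\sum_a\|\lambda_a\|^2\le\Delta$ and $\sum_a\|\dot U_a^j\|^2\le B^2\Delta^2/\alpha^2$. Hence $\|Q\|\le\alpha\zeta\|U\|$. Together with (6) and (7), this yields
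$$
\|\dot U(t)\|\le\frac{B\Delta}{\alpha}+\zeta\|U(t)\|.
$$
Grönwall's inequality gives $\|U(1)\|\le\Lambda$. ∎

**Theorem 8 (Parametric rate).** *Let every $h\in\mathcal H$ be $M$-regular. Assume that each $\ell_v(\cdot,y_v)$ has a gradient that is bounded by $\gamma$ and is $\gamma'$-Lipschitz. With probability at least $1-\delta$,*
$$
\operatorname{Gap}\le\sigma\varepsilon,\qquad \sigma:=1+\frac{\gamma'B^2\Delta}{2\alpha^2}+\gamma\Lambda.
$$

**Proof.** Let $z^j$ agree with $z$ outside site $j$, and let $U$ be the matrix of Theorem 7. The vector $g:=(\nabla\ell_v(h_v(x),y_v))_{v\in V}$ has norm at most $\gamma\sqrt n$. Changing the label at $j$ changes one loss by at most $1$. Taylor's theorem therefore gives
$$
n\big(L(h,z^j)-L(h,z)\big)=\langle g,U^j\rangle+r_j,\qquad |r_j|\le1+\frac{\gamma'}2\|U^j\|^2\le1+\frac{\gamma'B^2\Delta}{2\alpha^2}.
$$
As $\|U^Tg\|\le\gamma\Lambda\sqrt n$, the triangle inequality yields $\sum_j(L(h,z^j)-L(h,z))^2\le\sigma^2/n$. Apply Lemma 4(i) and a union bound. ∎

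The constant $\sigma$ can be large, but it does not depend on $n$. Margin bounds for the fraction of wrong labels follow by choosing a smooth ramp as the loss.

We now apply the theorem to variational marginal inference. Here $K$ is the *local polytope*. Its points consist of distributions $\mu_v$ on $\mathcal Y$ and, for each edge $e=\{v,v'\}$, a distribution $\mu_e$ on $\mathcal Y^2$ with marginals $\mu_v$ and $\mu_{v'}$. We store each $\mu_e$ at one of its endpoints. With $H$ the Shannon entropy, the regularizer is
$$
R(\mu):=-\sum_{v\in V}c_vH(\mu_v)-\sum_{e\in E}c_eH(\mu_e).
$$
It is $\alpha$-strongly convex if, for instance, all the counting numbers $c_v,c_e$ are at least $\alpha$. London et al. (2015) give other sufficient conditions.

**Corollary 9 (Strongly convex belief propagation).** *Assume that $R$ is $\alpha$-strongly convex on $K$. Assume that all $c_e$ and all $\bar c_v:=c_v+\sum_{e\ni v}c_e$ lie in $[c_-,c_+]$, with $c_->0$. If the entries of the scores are bounded by $B_\infty$ in absolute value, then Theorem 8 applies with*
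$$
q=\Delta|\mathcal Y|^2,\qquad M=\frac{\Delta c_+}{\mu_*^2},\qquad \mu_*:=|\mathcal Y|^{-2}e^{-4(\Delta+1)B_\infty/c_-}.
$$

The proof is in Appendix B. The bound $B_\infty$ need not be small, so the corollary applies at every fixed temperature.

## 4. Well-conditioned inference: decay of correlation

Squared hinge potentials and active box constraints are not regular. For them we use the locality of the objective.

**Definition 10 (Conditioned predictor).** Let $\kappa>1$. A predictor is *$\kappa$-conditioned* if $K=\prod_vK_v$, and if on the whole space $R$ is $\alpha$-strongly convex and has a $\kappa\alpha$-Lipschitz gradient.

The next lemma is a decay of correlation bound in the Euclidean norm, of the kind that Rebeschini and Tatikonda (2016) proved for network flows. The rate $\rho$ in (1) is that of Demko et al. (1984), and the proof uses the exponential weights of Combes and Thomas (1973).

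**Lemma 11 (Decay of correlation).** *Consider a $\kappa$-conditioned predictor. Let $s'-s$ be supported on a nonempty set $A\subseteq V$, and let $r(v)$ be the graph distance from $v$ to $A$, truncated at $n$. For $0\le\xi<\log(1/\rho)$,*
$$
\Big(\sum_ve^{2\xi r(v)}\|u^\star(s')_v-u^\star(s)_v\|^2\Big)^{1/2}\le\frac{\|s'-s\|}{\alpha_\xi},
$$
*where $\alpha_\xi:=\alpha\big(1-(\kappa-1)\sinh^2(\xi/2)\big)>0$.*

**Proof.** We have $\sinh^2(\frac12\log\frac1\rho)=\frac{(1-\rho)^2}{4\rho}=\frac1{\kappa-1}$, so $\alpha_\xi>0$.

Write $u:=u^\star(s)$, $u':=u^\star(s')$ and $f:=u'-u$. There is a symmetric matrix $\bar H$ such that
$$
\nabla R(u')-\nabla R(u)=\bar Hf,\qquad \alpha I\preceq\bar H\preceq\kappa\alpha I,
$$
and $\bar H_{vv'}=0$ unless $v'\in\mathcal N(v)$. To obtain it, convolve $R$ with a smooth kernel, average the Hessian along the segment from $u$ to $u'$, and take a subsequential limit as the kernel shrinks.

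As $K$ is a product, the optimality conditions hold site by site. Adding those for $u$ and $u'$ gives
$$
\langle(\bar Hf)_v,f_v\rangle\le\langle s'_v-s_v,f_v\rangle.
$$
Let $W$ and $\Gamma$ multiply the block at $v$ by $e^{\xi r(v)}$ and $(-1)^{r(v)}$, respectively. Multiply the last inequality by $e^{2\xi r(v)}$ and sum over $v$. Since $r=0$ on $A$,
$$
\langle Wf,(W\bar HW^{-1})Wf\rangle\le\|s'-s\|\,\|Wf\|.
$$
Along an edge, $r$ changes by at most one. Comparing blocks, the symmetric part of $W\bar HW^{-1}$ is therefore
$$
\frac{\cosh\xi+1}{2}\,\bar H-\frac{\cosh\xi-1}{2}\,\Gamma\bar H\Gamma\succeq\alpha_\xi I.
$$
Hence $\alpha_\xi\|Wf\|\le\|s'-s\|$. ∎

**Theorem 12 (Rate for conditioned predictors).** *Let every $h\in\mathcal H$ be $\kappa$-conditioned. Let $0\le\eta<\min\{\tau,1/2\}$ and $\xi:=\eta\log\Delta$. With probability at least $1-\delta$,*
$$
\operatorname{Gap}\le\varepsilon+\frac{\gamma B}{\alpha_\xi\sqrt{1-2\eta}}\,(\Delta\varepsilon)^{1/2+\eta}.
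$$

**Proof.** Let $z,z'$ differ at $k\ge1$ sites, and let $A$ be the union of the neighborhoods of these sites. Then $|A|\le\Delta k$ and $\|s(x)-s(x')\|\le B\sqrt{|A|}$.

List the sites $v_1,\ldots,v_n$ by increasing $r$. We have $i\le\Delta^{r(v_i)}|A|$, so
$$
\sum_ve^{-2\xi r(v)}\le\sum_{i=1}^n\Big(\frac{|A|}{i}\Big)^{2\eta}\le\frac{|A|^{2\eta}n^{1-2\eta}}{1-2\eta}.
$$
By Cauchy–Schwarz and Lemma 11,
$$
\frac1n\sum_v\|h_v(x)-h_v(x')\|\le\frac{B}{\alpha_\xi\sqrt{1-2\eta}}\Big(\frac{\Delta k}{n}\Big)^{1/2+\eta}.
$$
Conclude by (4), Lemma 4(ii) and a union bound. ∎

For $|\mathcal H|=2^d$, the rate is $(d/n)^{1/4+\eta/2}$. As $\kappa$ or $\Delta$ grows, it approaches the rate of Proposition 5. The next section shows that this deterioration is unavoidable.

## 5. Lower bounds: sorting by convex inference

In this section the inputs are independent signs, the predictions and labels are scalars in $[-1,1]$, and the loss is $\ell(u,y):=(u-y)^2/4$. All predictors have $\alpha=1$ and $B=2$. A *learner* is a possibly randomized rule that sees one example and returns some $\hat h\in\mathcal H$.

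**Theorem 13 (Minimax lower bounds).** *There are universal constants $c,C_\star,\Delta_0>0$ with the following property. Let $\Delta\ge7$, $\kappa>1$ and $d\ge1$, and let $N:=n/d$ be large enough in terms of $\Delta$ and $\kappa$. In each case below there is a class $\mathcal H$ of $2^d$ predictors on $n$ sites such that every learner satisfies the stated bound for some product measure $P$.*

*(i) Each predictor is the Euclidean projection of its scores on a polyhedron, each constraint of which involves at most four adjacent sites, and*
$$
\mathbf E\bar L(\hat h)-\min_{h\in\mathcal H}\bar L(h)\ge c\,N^{-1/4}(\log N)^{-5/2}.
$$

*(ii) Each predictor is $\kappa$-conditioned and unconstrained, and*
$$
\mathbf E\bar L(\hat h)-\min_{h\in\mathcal H}\bar L(h)\ge N^{-1/4-C_\star\tau}.
$$
*If $\Delta\ge\Delta_0$, then $C_\star$ can be replaced by $3$.*

Applied to empirical risk minimization, the theorem gives the same lower bounds for $2\,\mathbf E\operatorname{Gap}$. It makes no claim about learners that may output predictors outside $\mathcal H$.

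It is classical that a Euclidean Lipschitz function of $n$ random signs can fluctuate by $n^{1/4}$ (Ledoux and Talagrand, 1991). We need to produce this behavior with a convex objective made of local terms.

### 5.1 Evaluating a network by convex inference

Fix an integer $m\ge2$. We use two kinds of gates.

- A *sorter* takes at most $m$ numbers and returns them in decreasing order. A sorter with one input copies it.
- A *splitter* maps a number $p$ to $(p/\sqrt m,\ldots,p/\sqrt m)\in\mathbb R^m$.

A *network* of depth $T$ has disjoint sets of wires $V_0,\ldots,V_T$. In layer $t$, each wire of $V_{t-1}$ enters exactly one gate, and each wire of $V_t$ leaves exactly one gate. Let $g_t(x)\in\mathbb R^{V_t}$ be the values on $V_t$ when the input is $g_0(x)=x$. Both gates preserve the norm, so $\|g_t(x)\|=\|x\|$.

We relax each gate to a polyhedral cone of input–output pairs $(p,p')$. For a splitter, the cone is its graph. For a sorter, let $p^\downarrow$ be the decreasing rearrangement of $p$, and require
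$$
\sum_{i\le k}p'_i\ge\sum_{i\le k}p^\downarrow_i\quad\text{for all }k,\qquad \sum_ip'_i=\sum_ip_i.
$$
This set is a polyhedral cone because the sum of the $k$ largest entries is a maximum of linear forms. For two inputs it is the relaxed comparator of Goemans (2015).

Summation by parts shows that $\langle p'-p^\downarrow,p^\downarrow\rangle\ge0$ on this cone, and hence $\|p'\|\ge\|p\|$. Let $C_t$ be the product of the cones in layer $t$. Then
$$
(g_{t-1}(x),g_t(x))\in C_t,\qquad \|p'\|\ge\|p\|\ \text{ for all }(p,p')\in C_t.\tag{8}
$$

Take the wires as sites, and join two wires if they are attached to the same gate. Then $|\mathcal N(v)|\le4m-1$. Let the score be $x_v$ on $V_0$ and zero elsewhere, and write $u_t:=u_{V_t}$. We consider two models.

- *Constrained model:* $R(u):=\frac12\|u\|^2$ and $K:=\{u:(u_{t-1},u_t)\in C_t\text{ for all }t\}$.
- *Penalized model:* $K$ is the whole space and, with $\beta:=(\kappa-1)/2$,
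$$
R(u):=\frac12\|u\|^2+\frac\beta2\sum_{t=1}^T\operatorname{dist}\big((u_{t-1},u_t),C_t\big)^2.
$$

The penalized regularizer is a sum of terms attached to single wires and single gates. Half the squared distance to a closed convex set is convex and has a $1$-Lipschitz gradient. The terms with odd $t$ involve disjoint variables, as do those with even $t$. So $\nabla R$ is $(1+2\beta)$-Lipschitz, and the penalized model is $\kappa$-conditioned.

**Lemma 14 (Exact evaluation).** *In both models the prediction is $u_t=\pi_tg_t(x)$, with coefficients $\pi_t\in(0,1]$ that do not depend on $x$. In the constrained model, $\pi_t=1/(T+1)$. In the penalized model, $\pi_T\ge(1-\rho)\rho^T$.*

**Proof.** Let $r_t:=\|u_t\|$. In the constrained model, (8) gives $r_t\ge r_0$. The objective is therefore at least
$$
\frac{T+1}2r_0^2-\|x\|r_0\ge-\frac{\|x\|^2}{2(T+1)}.
$$
The stated point is feasible and attains this value.

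In the penalized model, (8) and the triangle inequality give $r_{t-1}-r_t\le\sqrt2\operatorname{dist}((u_{t-1},u_t),C_t)$. The objective is therefore at least
$$
\Phi(r):=\frac12\sum_{t=0}^Tr_t^2+\frac\beta4\sum_{t=1}^T(r_{t-1}-r_t)_+^2-\|x\|r_0.
$$
Define
$$
\pi_t:=\frac{\rho^t+\rho^{2T+1-t}}{\sum_{k=0}^{2T+1}\rho^k}.
$$
The numbers $\pi_0,\ldots,\pi_T$ are decreasing and sum to one. Moreover, $\pi_{T+1}=\pi_T\ge(1-\rho)\rho^T$. Since $\rho+\rho^{-1}-2=2/\beta$,
$$
\pi_t+\frac\beta2(2\pi_t-\pi_{t-1}-\pi_{t+1})=0,\qquad 1\le t\le T.
$$
Summing these equations gives $\pi_0+\frac\beta2(\pi_0-\pi_1)=1$. So $\|x\|\pi$ is a stationary point of the convex function $\Phi$, and hence a minimizer.

Now take $u_t=\pi_tg_t(x)$. The point $\frac{\pi_{t-1}+\pi_t}2(g_{t-1}(x),g_t(x))$ lies in $C_t$, at squared distance $\frac12(\pi_{t-1}-\pi_t)^2\|x\|^2$ from $(u_{t-1},u_t)$. So the objective at $u$ is at most $\Phi(\|x\|\pi)$, and $u$ is optimal. In both models the minimizer is unique. ∎

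**Remark 15 (Failure of $\ell_1$ stability).** Take one input and $T$ layers of splitters with $m=2$, so that $n=2^{T+1}-1$. The penalized model is then quadratic, hence $0$-regular. Flipping the input moves the prediction by at least $2(1-\rho)(\sqrt2\rho)^T$ in the $\ell_1$-norm, which is of order $n^{1/2-\log_2(1/\rho)}$. Thus Theorem 8 does not follow from uniform collective stability.

### 5.2 From networks to minimax bounds

Let $P_\pm$ be the law of $w$ independent signs with mean $\pm1/(2\sqrt w)$, and let $\mathbf E_\pm$ be the corresponding expectation. A shallow network of sorters can gather the bias of these signs on about $\sqrt w$ wires. The following proposition is proved in Appendix C.

**Proposition 16 (Gathering the bias).** *There are universal constants $m_0,C_1$ such that the following holds. Let $m=2$, or let $m\ge m_0$ be even. Let $w:=m^{4J}$, with $J$ large enough. There is a network of sorters on $w$ inputs, with outputs $(o_i)$, and a set $S$ of at most $6\sqrt w\lceil\log w\rceil$ output wires, such that*
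$$
\pm\,\mathbf E_\pm\sum_{i\in S}o_i\ge\frac{\sqrt w}{4}.
$$
*The depth is at most $7J$ if $m\ge m_0$, and at most $C_1J$ if $m=2$.*

**Proof of Theorem 13.** Choose $\Delta_0$ so that for $\Delta\ge\Delta_0$ the integer $m:=2\lfloor\Delta/8\rfloor$ satisfies $m\ge m_0$ and $\log m\ge0.9\log\Delta$. Use this $m$ in case (ii) when $\Delta\ge\Delta_0$, and use $m=2$ otherwise. In all cases $4m-1\le\Delta$.

*One block.* Append $2J$ layers to the network of Proposition 16. In these layers, split every wire of $S$ and all its descendants, and copy the other wires. Each wire of $S$ has $\sqrt w$ descendants in the last layer, each carrying $w^{-1/4}$ times its value. Give these descendants the label $1$, and give all other sites the label $0$.

Use the constrained model in case (i) and the penalized model in case (ii). By Lemma 14, all predictions lie in $[-1,1]$ and
$$
\pm\,\mathbf E_\pm\sum_vh_v(x)y_v\ge\frac{\pi_Tw^{3/4}}4.\tag{9}
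$$
The block has at most $C_2w\log^2w$ sites, for a universal constant $C_2\ge1$. Take the largest $J$ for which this bound is at most $N$. Then $c'N/\log^2N\le w\le N$, where $c'>0$ depends only on $m$.

*The class.* Take $d$ disjoint blocks. Add isolated sites with score and label zero and regularizer $u_v^2/2$ until there are $n$ sites. For $\theta\in\{\pm1\}^d$, let $h_\theta$ multiply the predictions in block $i$ by $\theta_i$. This is a predictor of the same type, obtained by multiplying the scores and cones of that block by $\theta_i$.

Let $P_\theta$ draw the first-layer inputs of block $i$ from $P_{\theta_i}$, independently across blocks. All other inputs equal $1$. We have $\ell(-u,y)-\ell(u,y)=uy$. By (9), $h_\theta$ is optimal under $P_\theta$, and each wrong sign increases the risk by at least $\pi_Tw^{3/4}/(4n)$.

*Testing.* We use Assouad's argument. With $b:=1/(2\sqrt w)$,
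$$
\operatorname{KL}(P_+\|P_-)=wb\log\frac{1+b}{1-b}\le3wb^2=\frac34.
$$
By Pinsker's inequality, the total variation distance is at most $2/3$. If $\theta$ is uniform, any learner therefore gets each sign wrong with probability at least $1/6$. So for some $\theta$ its expected excess risk is at least
$$
\frac{d\,\pi_Tw^{3/4}}{24n}\ge c''\,\pi_T\,N^{-1/4}(\log N)^{-3/2},
$$
where $c''>0$ depends only on $m$.

In case (i), $\pi_T=1/(T+1)$ and $T=O(\log N)$, which proves the claim.

In case (ii), $\pi_T\ge(1-\rho)\rho^T$. If $\Delta\ge\Delta_0$, then $T\le9J=\frac94\log w/\log m$, so $\rho^T\ge N^{-5\tau/2}$. If $\Delta<\Delta_0$, then $T\le(C_1+2)J$, so $\rho^T\ge N^{-C_3\tau}$ with $C_3:=(C_1+2)\log\Delta_0/(4\log2)$. For large $N$, a further factor $N^{-\tau/2}$ absorbs the constants and the logarithm. ∎

The same testing argument shows that the rate in Theorem 8 is optimal. Take blocks of $w=\lfloor N\rfloor$ isolated sites with $h_\theta(x)_v=\theta_ix_v$ and all labels equal to $1$. These predictors are $0$-regular, and the excess risk is at least $d\sqrt w/(12n)$.

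**Remark 17 (Hinge-loss models).** For $m=2$, the cone of a sorter is $\{e_0=0,\ e_+\ge0,\ e_-\ge0\}$, where
$$
e_0:=\tfrac12(p'_1+p'_2-p_1-p_2),\qquad e_\pm:=\tfrac12\big(p'_1-p'_2\pm(p_1-p_2)\big).
$$
These forms are orthonormal, so the squared distance to the cone is $e_0^2+(-e_+)_+^2+(-e_-)_+^2$. Up to rescaling, the penalized model is thus a hinge-loss Markov random field with squared hinges (Bach et al., 2017). For large fixed $\kappa$, Theorem 13 rules out the parametric rate for this family, whereas Corollary 9 establishes it for entropic inference on the same graphs.

## Appendix A. Concentration under weak dependence

We prove Lemma 4 by the entropy method (Boucheron et al., 2013, Chapter 6) and the coupling argument of Marton (1986).

**Proof of Lemma 4.** (i) Let $F_j(z)$ be the minimum of $F$ over the $j$-th coordinate, and let $\lambda>0$. For every constant $b>0$ we have $\operatorname{Ent}(\varphi)\le\mathbf E[\varphi\log(\varphi/b)-\varphi+b]$. Apply this conditionally, with $\varphi=e^{\lambda F}$ and $b=e^{\lambda F_j}$. Since $e^{-r}-1+r\le r^2/2$ for $r\ge0$, assumption (3) gives
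$$
\operatorname{Ent}(e^{\lambda F})\le\frac{C_P\lambda^2}{2}\,\mathbf E\Big[e^{\lambda F}\sum_j(F-F_j)^2\Big]\le\frac{C_P\lambda^2\sigma^2}{2n}\,\mathbf Ee^{\lambda F}.
$$
The derivative of $\lambda^{-1}\log\mathbf Ee^{\lambda F}$ is $\operatorname{Ent}(e^{\lambda F})/(\lambda^2\mathbf Ee^{\lambda F})$. Integrating, we obtain
$$
\log\mathbf Ee^{\lambda(F-\mathbf EF)}\le\frac{C_P\sigma^2\lambda^2}{2n}.\tag{10}
$$
Chernoff's bound for $F$ and $-F$ proves the claim.

(ii) A function $f$ that is $1$-Lipschitz for the Hamming distance satisfies (10) with $\sigma=n$. Let $A$ be an event with $P(A)\ge\delta/2$. By Jensen's inequality,
$$
\mathbf E[f\mid A]-\mathbf Ef\le\inf_{\lambda>0}\Big(\frac{\log(2/\delta)}\lambda+\frac{C_Pn\lambda}2\Big)=nt.
$$
By Kantorovich duality, $P(\cdot\mid A)$ and $P$ have a coupling with expected Hamming distance at most $nt$. As $\omega$ is concave and nondecreasing, $|\mathbf E[F\mid A]-\mathbf EF|\le\omega(t)$. This inequality cannot hold for either of the events $\{\pm(F-\mathbf EF)>\omega(t)\}$. So each of them has probability less than $\delta/2$. ∎

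## Appendix B. Pseudomarginals stay away from the boundary

**Proof of Corollary 9.** Let $s\in\mathcal S$, so that its entries are bounded by $B_\infty$, and let $\mu:=u^\star(s)$. On $K$ we can write
$$
R(\mu)=-\sum_v\bar c_vH(\mu_v)+\sum_ec_eI(\mu_e),
$$
where $I$ is the mutual information.

Fix a site $v$ and a label $i$. In $\mu_v$ and in all edge tables containing $v$, replace the label of $v$ by $i$ with probability $t$. The new point lies in $K$. By the data processing inequality, no mutual information increases. At most $\Delta$ tables change, so the linear term changes by at most $2t\Delta B_\infty$. Optimality of $\mu$ gives
$$
H\big((1-t)\mu_v+t\delta_i\big)-H(\mu_v)\le 2t\Delta B_\infty/c_-,
$$
where $\delta_i$ is the point mass at $i$. The right derivative of the left side at $t=0$ is $-\log\mu_v(i)-H(\mu_v)$, which is infinite if $\mu_v(i)=0$. Hence
$$
\mu_v(i)\ge|\mathcal Y|^{-1}e^{-2\Delta B_\infty/c_-}.
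$$

Now fix an edge $e=\{v,v'\}$. The table $\mu_e$ maximizes $c_eH(\mu_e)+\langle s_e,\mu_e\rangle$ among the couplings of $\mu_v$ and $\mu_{v'}$. It has no zero entry, since otherwise moving toward the product coupling would increase the entropy at an infinite rate. By Lagrange multipliers, it has the form $\mu_e(i,j)=f(i)f'(j)e^{s_e(i,j)/c_e}$. Therefore
$$
\mu_e(i,j)\mu_e(i',j')\ge e^{-4B_\infty/c_-}\mu_e(i,j')\mu_e(i',j).
$$
Summing over $i'$ and $j'$ gives $\mu_e(i,j)\ge e^{-4B_\infty/c_-}\mu_v(i)\mu_{v'}(j)\ge\mu_*$.

All coordinates of $\mu$ are thus at least $\mu_*$, so $\mu$ lies in the relative interior of $K$. Take $\mathcal F$ to be the singletons. Each site stores at most $\Delta$ tables, so $q=\Delta|\mathcal Y|^2$ is valid. The Hessian of $R$ is diagonal, and each entry is a counting number divided by a coordinate of $\mu$. The counting numbers are at most $\Delta c_+$ in absolute value. So the predictor is regular with $M=\Delta c_+/\mu_*^2$. ∎

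## Appendix C. Shallow networks and random signs

For $m=2$ we use the theorem of Ajtai et al. (1983): there is a network of two-input sorters of depth $O(\log w)$ that sorts every vector in $\mathbb R^w$. For large $m$ we need depth $O(\log w/\log m)$, and we give a direct construction. The use of repeated butterflies to sort random inputs is due to Leighton and Plaxton (1998). The potential function below follows the analysis of polar codes by Pfister and Urbanke (2019).

### C.1 The butterfly network

Let $\psi_i(p):=\mathbf P(\operatorname{Bin}(m,p)\ge i)$ and $\phi(p):=\min\{p,1-p\}^{1/30}$.

**Lemma 18.** *There is $m_0$ such that $\sum_{i=1}^m\phi(\psi_i(p))\le m^{3/5}\phi(p)$ for all $m\ge m_0$ and $p\in[0,1]$.*

**Proof.** Since $\psi_i(1-p)=1-\psi_{m+1-i}(p)$, we may assume $p\le1/2$. If $p\ge1/(2m)$, Hoeffding's inequality gives
$$
\sum_i\phi(\psi_i(p))\le\sum_{i\in\mathbb Z}e^{-(i-mp)^2/(15m)}\le1+\sqrt{15\pi m}\le8\sqrt m\,(2m)^{1/30}\phi(p).
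$$
If $p<1/(2m)$, then $\psi_i(p)\le(mp)^i\le2^{1-i}mp$. The sum is then at most $m^{1/30}\phi(p)/(1-2^{-1/30})$. As $1/2+1/30<3/5$, both bounds suffice for large $m$. ∎

The *butterfly* on $w=m^J$ wires indexes the wires by $\{1,\ldots,m\}^J$. It has $J$ layers, and layer $t$ sorts along the $t$-th coordinate.

**Lemma 19.** *Let $m\ge m_0$ be even, let $w=m^J$ with $J\ge1$, and let $0\le D\le w/2$ be an integer. The butterfly has disjoint sets of outputs $S_+$ and $S_-$, each of size at least $w/2-D-2w^{2/3}$, with the following property. Suppose that the input is uniform among the sign vectors with a given sum in $[-2D,2D]$. Then, with probability at least $1-2/w$, all wires of $S_+$ carry $+1$ and all wires of $S_-$ carry $-1$.*

**Proof.** First let the inputs be independent, each equal to $+1$ with probability $p$. After $t$ layers, wire $(i_1,\ldots,i_J)$ depends only on the inputs whose last $J-t$ indices are $i_{t+1},\ldots,i_J$. By induction, the inputs of each sorter are independent and identically distributed. So output $i$ equals $+1$ with probability
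$$
p_i(p):=\psi_{i_J}\circ\cdots\circ\psi_{i_1}(p).
$$
Iterating Lemma 18 gives $\sum_i\phi(p_i(p))\le w^{3/5}$. Hence at most $w^{3/5}w^{1/15}=w^{2/3}$ outputs have $p_i(p)\in[w^{-2},1-w^{-2}]$.

Take $p:=1/2+D/w$. Sorters preserve the number of plus signs, so $\sum_ip_i(p)=w/2+D$. Thus at most $w/2+D+1$ outputs have $p_i(p)>1-w^{-2}$. It follows that
$$
S_-:=\{i:p_i(p)<w^{-2}\}
$$
has the required size. By symmetry, so does $S_+:=\{i:p_i(1-p)>1-w^{-2}\}$. The two sets are disjoint because each $p_i$ is nondecreasing.

Each output is a monotone function of the inputs. Its probability of being $+1$, given the number $k$ of plus signs, is therefore nondecreasing in $k$. The integer $wp$ is a median of $\operatorname{Bin}(w,p)$. So for $k\le wp$ this conditional probability is at most $2p_i(p)$, which is below $2w^{-2}$ on $S_-$. The symmetric bound holds on $S_+$, and a union bound completes the proof. ∎

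### C.2 Proof of Proposition 16

Let $D:=\sqrt w\lceil\log w\rceil$. By Hoeffding's inequality, the event $\mathcal E:=\{|\sum_ix_i|\le2D\}$ has probability at least $1-1/w$ under both $P_+$ and $P_-$, for large $J$. We construct a network and a set $S$, with $|S|\le6D$, such that
$$
P_\pm\Big(\sum_{i\notin S}o_i\ne0\Big)\le7w^{-3/4}.\tag{11}
$$
This suffices. Sorters preserve the sum, so (11) gives
$$
\pm\,\mathbf E_\pm\sum_{i\in S}o_i\ge\frac{\sqrt w}2-7w^{1/4}\ge\frac{\sqrt w}4
$$
for large $J$.

If $m=2$, sort the input completely and let $S$ be the middle $2D$ wires. On $\mathcal E$, the first $w/2-D$ outputs are $+1$ and the last $w/2-D$ are $-1$. So (11) holds.

If $m\ge m_0$, first apply the butterfly of depth $4J$. Let $w_1:=w^{3/4}=m^{3J}$. For large $J$ we have $w_1/2\ge D+2w^{2/3}$, so we can set aside $(w-w_1)/2$ wires from each of the two sets in Lemma 19. The wires set aside are only copied from then on.

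Given its sum, the input is uniform. So with probability at least $1-3/w$, the event $\mathcal E$ holds and the wires set aside carry their prescribed signs. Call this event $\mathcal E'$. On $\mathcal E'$, the remaining $w_1$ wires have the same sum as the input.

Permute the remaining wires uniformly at random and apply the butterfly of depth $3J$. Since $w_1^{2/3}=\sqrt w$, we can set aside $w_1/2-D-2\sqrt w$ further wires from each of the two sets in Lemma 19. Let $S$ consist of the $2D+4\sqrt w\le6D$ wires that are left.

Under each of $P_+$ and $P_-$, the probability that $\mathcal E'$ holds and some newly set-aside wire has the wrong sign is at most $2/w_1$, on average over the permutation. So some fixed permutation makes the sum of these two probabilities at most $4/w_1$. We wire it into the network, at no cost in depth.

The total failure probability is at most $3/w+4/w_1\le7w^{-3/4}$. When there is no failure, the wires outside $S$ carry equally many signs of each kind. This proves (11), with depth $7J$. ∎
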